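# Federated Learning with Layered Sparsified Perturbation: Near-Optimal Convex Learning for Every Symmetric Gradient Set under Client-Level Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsifying model updates before adding noise can improve the accuracy of private federated learning (FL). We determine how much it can achieve for convex losses on a domain inside the Euclidean unit ball. Suppose that client gradients lie in an arbitrary known compact symmetric set, and that the server may hold public samples distributed like the clients. We give one formula for the minimax excess empirical risk under client-level zero-concentrated differential privacy, taken over the worst such domain. The formula measures how well gradients are approximated by a shared subspace plus a small codebook. It is tight up to polylogarithmic factors that depend on neither the model size nor the gradient set. The upper bound is attained by Fed-LSP, which uses layered sparsification, Gaussian noise and secure aggregation. The lower bound holds even for a trusted server. For sets closed under shrinking coordinates and changing their signs, shared masks and client-side top-$k$ selection suffice, up to a logarithm of the model size. We do not claim communication or computational efficiency.

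## 1 Introduction

Phones and sensors hold data that are valuable for training models and too sensitive to collect. Federated learning (FL) leaves the data on the devices and exchanges model updates. Since updates also leak information, they are combined by secure aggregation [3] and perturbed to give client-level differential privacy (DP) [2]. The noise is costly. With $n$ clients and $d$ parameters, the worst-case excess risk of convex learning scales as $\sqrt d/n$ at a fixed privacy level [4].

Hu, Guo and Gong [1] proposed to sparsify each update before perturbing it. Their scheme, Fed-SMP, keeps $k$ coordinates chosen at random or from public data, and its analysis balances a compression error against a privacy error. This leaves three questions. For which updates can the dependence on $d$ be reduced at all? Can some other method reduce it further than sparsification does? What is the public data worth? Matching bounds have been published for special gradient sets, such as the ball [4], [11], [12] and sparse vectors [6]. For general sets, the published bounds have polynomial gaps even for computing a single mean [14], [15].

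In this paper, we answer these questions for convex learning under $\rho$-zero-concentrated DP (zCDP), $\rho\le1$. Let $G$ be the known symmetric set of possible gradients. Let $\phi(k,b)$ be the least error with which all of $G$ is approximated by a $k$-dimensional subspace plus a codebook of $e^b$ vectors. Put $N=n\sqrt\rho\ge3$, and let the server hold $m\le N^2-1$ public samples. Up to powers of $\log N$, the minimax excess empirical risk is

$$
\boxed{\;\mathcal E:=\sup_{0<k\le N^2/(m+1)}\ \frac{\sqrt k}{N}\,\phi\!\left(k,\frac{k^2}{N^2}\right).}\tag{1}
$$

Our contributions are the following.

- We design Fed-LSP, which attains (1) for nonsmooth convex losses on every convex domain in the unit ball. The server sees only noisy sums.
- We prove that on a worst-case domain, no zCDP algorithm beats (1) by more than a polylogarithmic factor, even with a trusted server. No relation between $n$ and $d$ is assumed.
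- For sets closed under shrinking coordinates and changing their signs, we show that coordinate masks and top-$k$ selection suffice. For these sets, without public data, the lower bound extends to $(\epsilon,\delta)$-DP. Both statements lose a logarithm of $d$.
- We show that linear encodings, including unclipped shared masks, can be polynomially suboptimal. We also show that public and private data together can be polynomially better than either alone.

Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 describes Fed-LSP, Section 5 states the theorems, and Section 6 evaluates (1) on examples. Sections 7 and 8 give related work and conclusions. Full proofs are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, and $P_V$ for the orthogonal projection onto $V$. The vector $z$ is always standard Gaussian in $\mathbb R^d$. Logarithms are natural, and $c,C,c_1,\dots$ are positive absolute constants. Two datasets are adjacent if they differ in the data of one client.

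**Definition 1 (zCDP [5]).** A mechanism is $\rho$-zCDP if, for every $\alpha>1$, the Rényi divergence of order $\alpha$ between its outputs on adjacent datasets is at most $\rho\alpha$.

**Lemma 1 (Properties of zCDP [5]).** Adding $\mathcal N(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. The parameters add under adaptive composition. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. Its outputs on datasets differing in $g$ clients have KL divergence at most $\rho g^2$.

**Lemma 2 (Gaussian Estimates).**

(a) If $Y$ is jointly distributed with $z$, then $\mathbb E\langle z,Y\rangle\le\sqrt{2I(z;Y)\,\mathbb E\|Y\|^2}$. In particular, $\mathbb E\max_{x\in F}\langle z,x\rangle\le r\sqrt{2\log|F|}$ for finite $F\subseteq rB$.

(b) (Sudakov; see [19].) If the points of a finite set $F$ are pairwise at least $a$ apart, then $\mathbb E\max_{x\in F}\langle z,x\rangle\ge ca\sqrt{\log|F|}$.

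Part (a) is standard (compare [24]). Apply the Donsker–Varadhan inequality to $s\langle z,Y\rangle-s^2\|Y\|^2/2$ and optimize over $s$.

**Lemma 3 (Linear Losses under Approximate DP [4]).** Let $\epsilon\le1$ and $\delta\le cn^{-2}$. For every $(\epsilon,\delta)$-DP algorithm minimizing $-\sum_{i\le n}\langle x_i,\theta\rangle$ over the unit ball of $\mathbb R^s$, there are $x_1,\dots,x_n\in\{\pm s^{-1/2}\}^s$ on which its expected suboptimality is at least $c\min\{n,\sqrt s/\epsilon\}$.

## 3 System Modeling and Problem Formulation

### 3.1 Problem Formulation

Client $i\in[n]$ holds a convex loss $f_i$ on a public domain $\Theta\subseteq B$. Each loss comes with a subgradient map $\nabla f_i$ taking values in a public set $G$. The goal is to minimize

$$f(\theta)=\frac1n\sum_{i=1}^nf_i(\theta).$$

The server also receives $m\ge0$ public losses. They are a separate, unprotected input, and privacy must hold for every fixed value of that input. Accuracy is measured when they are drawn independently from the empirical distribution of $f_1,\dots,f_n$, without client identities. This formalizes the assumption in [1] that the public data resemble the clients' data.

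The minimax risk is

$$
\mathrm{Risk}=\sup_{\Theta}\ \inf_{\mathcal A}\ \sup_{f_1,\dots,f_n}\ \mathbb E\Big[f(\hat\theta)-\min_\Theta f\Big].
$$

Here $\mathcal A$ ranges over all $\rho$-zCDP algorithms that see the raw losses and output $\hat\theta\in\Theta$. We use the abbreviations

$$N=n\sqrt\rho,\qquad K=\frac{N^2}{m+1},\qquad \phi_k=\phi(k,k^2/N^2).$$

### 3.2 Attack Model

For the upper bound, the server is honest but curious and may collude with some clients. It learns only sums of client messages. As in [1], secure aggregation is an ideal primitive over the reals. All clients take part in every round, so we use no amplification by sampling.

For the lower bound, the server is trusted and only the final model must be private.

### 3.3 Achieving Client-level DP in FL

Perturbing a $k$-dimensional component of norm $r$ costs about $r\sqrt k/N$. A shared mask reduces $k$, but it cannot exploit structure that differs between clients, such as sparse updates with unrelated supports. A single mask also ignores that different components of an update may need very different amounts of noise. Our scheme addresses both limitations.

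## 4 Fed-LSP: Federated Learning with Layered Sparsified Perturbation

**Definition 2 (Sparsifier).** For real $k,b\ge0$, a $(k,b)$-sparsifier is a subspace $V$ with $\dim V\le k$ together with a nonempty finite set $\mathcal C$ with $\log|\mathcal C|\le b$. It maps $x$ to a nearest point of $V+\mathcal C$. Define

$$\phi(k,b)=\inf\{\tau:\ G\subseteq V+\mathcal C+\tau B\ \text{ for some $(k,b)$-sparsifier }(V,\mathcal C)\}.$$

The subspace generalizes a mask shared by all clients. The codebook generalizes top-$k$ selection, because each client chooses its own codeword. Fed-LSP applies successively finer sparsifiers and perturbs their differences separately.

**Definition 3 (Layered Decomposition).** A layered decomposition consists of maps $\psi_0,\dots,\psi_Q:G\to\mathbb R^d$, with $Q\ge2$ and $\sum_j\psi_j(x)=x$. Put

$$r_j=\sup_{x\in G}\|\psi_j(x)\|,\qquad \|u\|_{(j)}=\sup_{x\in G}|\langle\psi_j(x),u\rangle|.$$

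Each $j\ge1$ is either a *mask layer*, with a subspace $U_j\supseteq\psi_j(G)$, or a *code layer*, with $U_j=\mathbb R^d$. The decomposition has *cost* $\Gamma$ if $r_0\le\Gamma\sqrt{m+1}$, $r_j\le\Gamma N$ for $j\ge1$, and

$$
r_j\sqrt{\dim U_j}\le\Gamma N\ \ \text{(mask layers)},\qquad r_j\,\mathbb E\|z\|_{(j)}\le\Gamma^2N\ \ \text{(code layers)}.
$$

The noisy layers cannot simply be added together. Noise from a code layer is nearly orthogonal to that layer's codewords, but it may interact strongly with other layers. The server therefore keeps one copy $w_j\in\mathbb R^d$ of the model per layer. It couples the copies through the convex penalty

$$\Omega(w)=\min_{\theta\in\Theta}\sum_{j=0}^Q\|w_j-\theta\|_{(j)}.\tag{2}$$

**Algorithm 1: Fed-LSP**

*Require:* a decomposition of cost $\Gamma$. Set

$$T=\lceil N^2\rceil,\quad \eta=\frac1{2\sqrt Q\,\Gamma T},\quad \sigma_j=\frac{r_j\sqrt{2QT}}{N},\quad \pi=\frac{m+1}{4T},\quad w^0=0.$$

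For $t=0,\dots,T-1$:

1. The server broadcasts a minimizer $\theta^t$ of (2) at $w^t$ and picks $\omega^t\in\partial\Omega(w^t)$.
2. For each $j\ge1$, client $i$ submits $\psi_j(\nabla f_i(\theta^t))+\mathcal N(0,n\sigma_j^2P_{U_j})$ to secure aggregation. The server obtains the average $y_j^t$.
3. The server tosses a coin with head probability $\pi$. On heads, if a public loss remains unused, it takes the next one, $\tilde f$, and sets $y_0^t=\psi_0(\nabla\tilde f(\theta^t))/\pi$. Otherwise $y_0^t=0$.
4. The server sets $w_j^{t+1}=w_j^t-\eta(y_j^t+\omega_j^t)$ for all $j$.

Return $\hat\theta=\frac1T\sum_t\theta^t$.

## 5 Main Theoretical Results

The following assumptions hold throughout.

**Assumption 1 (Convexity).** The domain $\Theta\subseteq B$ is nonempty, closed and convex. The losses are convex.

**Assumption 2 (Gradient Set).** The set $G\ne\{0\}$ is known, compact, contains $0$, and satisfies $G=-G$.

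**Assumption 3 (Parameter Range).** We have $0<\rho\le1$ and $N^2\ge\max\{9,m+1\}$.

### 5.1 Privacy Analysis

**Theorem 1 (Privacy Guarantee of Fed-LSP).** The server's entire view is $\rho$-zCDP. If the server colludes with a fixed set of at most $\gamma n$ clients, $\gamma<1$, their joint view is $\rho/(1-\gamma)$-zCDP for every other client.

*Proof.* Given the past, the average in layer $j\ge1$ lies in $U_j$ and has sensitivity at most $2r_j/n$. Its noise has covariance $\sigma_j^2P_{U_j}$, so its release is $\rho/(QT)$-zCDP. Compose the $QT$ releases by Lemma 1. Colluders can remove at most a fraction $\gamma$ of the variance. ∎

### 5.2 Convergence Analysis

**Theorem 2 (Convergence of Fed-LSP).** With a decomposition of cost $\Gamma$,

$$\mathbb Ef(\hat\theta)-\min_\Theta f\le5Q^{3/2}\Gamma.$$

Every $G$ has a decomposition with $Q=2\lceil\log_2K\rceil+2$ and cost $10\mathcal E$.

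*Proof.* See Appendix A. ∎

The bound of [1] is a sum of a compression error and a privacy error, to be minimized over one value of $k$. In (1), all values of $k$ are used at once. At level $k$, noise is calibrated to what coarser levels failed to represent. The two errors therefore multiply, and the worst level determines the risk. Public data replace all levels beyond $K$.

### 5.3 Optimality Analysis

**Theorem 3 (Minimax Risk).** For every $G$, $d$, $n$, $\rho$ and $m$ satisfying the assumptions,

$$\frac{c\,\mathcal E}{\log^9(2K)}\ \le\ \mathrm{Risk}\ \le\ C\log^{3/2}(2K)\,\mathcal E.$$

The lower bound already holds for linear losses.

*Proof sketch.* The upper bound follows from Theorems 1 and 2. For the lower bound, take a level $k$ that nearly attains (1), and form about $N^2/k$ groups of clients. Privacy limits the information revealed about each group. The difficulty is that the sum of the groups' gradients might need far less information than the gradients do separately. We show that if no sparsifier covers $G$, some nearly independent choice of gradients rules this out. Appendix B gives the proof. ∎

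Call $G$ *solid* if $x\in G$ and $|x'_i|\le|x_i|$ for all $i$ imply $x'\in G$. For solid sets, ordinary coordinate sparsification is enough.

**Theorem 4 (Masks and Top-$k$).** Let $G$ be solid.

(a) There is a decomposition with the same $Q$ and cost $O(\mathcal E\log^{3/4}(ed))$, built from maps that keep a fixed set of coordinates and the client's largest remaining entries.

(b) Let $m=0$, $\epsilon\le1$ and $\delta\le cn^{-2}$, and evaluate $\mathcal E$ at $N=n\epsilon\ge3$. The minimax risk over $(\epsilon,\delta)$-DP algorithms is at least $c\,\mathcal E/\log^{3/4}(13dN)$.

*Proof.* See Appendix C. ∎

Replacing $N$ by $N/\lambda$, $\lambda\ge1$, increases (1) by at most a factor $\lambda$. By Lemma 1, Fed-LSP therefore matches (b) up to logarithmic factors and $\sqrt{\log(1/\delta)}$, whenever Assumption 3 holds for the corresponding $\rho$.

Finally, clients must encode nonlinearly. In a *linear protocol*, the server adaptively chooses points $\theta^t$ and matrices $A_t$, and observes $A_t\frac1n\sum_i\nabla f_i(\theta^t)+\mathcal N(0,I)$. The privacy budget from Lemma 1 is

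$$\sum_t\max_{x\in G}\|A_tx\|^2\le N^2/2.$$

On linear losses, this class includes DP-FedAvg and Fed-SMP with full participation and a clipping threshold that is never exceeded on $G$.

**Theorem 5 (Limit of Linear Protocols).** Let $m=0$, $d=\lceil N^{3/2}\rceil$, $\Theta=B$ and $G=\{\pm e_1,\dots,\pm e_d\}\cup N^{-1/4}B$. Every linear protocol has worst-case excess risk at least $N^{-1/4}/14$, whereas $\mathcal E=O(N^{-1/2}\log^{1/4}N)$.

*Proof.* See Appendix D. ∎

## 6 Performance Evaluation

Our evaluation is analytical. Table 1 gives $\mathcal E$, and hence the minimax risk, for four gradient sets. The entries are verified in Appendix E.

**Table 1.** The value of $\mathcal E$, up to logarithmic factors in $d$ and $N$.

| Gradient set | $\mathcal E$ |
|---|---|
| Unit ball | $\min\{\sqrt d/N,\ (m+1)^{-1/2}\}$ |
| $s$-sparse vectors in $B$ | $\min\{s^{1/4}/\sqrt N,\ \sqrt d/N,\ (m+1)^{-1/2}\}$ |
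| $p\times p$ matrices of rank at most $r$ and Frobenius norm at most 1 | $\min\{(rp)^{1/4}/\sqrt N,\ p/N,\ (m+1)^{-1/2}\}$ |
| Ellipsoid with semi-axes $i^{-a}$, $0<a<\frac12$, $d\ge2\lceil K\rceil$ | $N^{-2a}(m+1)^{a-1/2}$ |

For $m=0$, the first two rows agree with the rates in [4] and [6]. In the first three rows, combining public and private data gains at most logarithmic factors over using the better source alone.

The last row behaves differently. For $a=1/4$ and $m\approx N$, either source alone gives error about $N^{-1/2}$, while together they give $N^{-3/4}$. Private data estimate the few large components, and public data estimate the many small ones.

When $G$ is known, public data are therefore not needed to select a mask. Fed-LSP is near-optimal although it uses them only on the residual that sparsification discards.

## 7 Related Work

Sparsified perturbation is studied in [1], and conditions under which a privately learned mask helps are studied in [17]. Other upper bounds exploit low-dimensional or decaying gradient structure [7]–[9], or the Gaussian width of the domain [10]. Closest on the optimization side is Ghazi et al. [6], who obtain near-tight rates for sparse gradients under approximate DP. We build on their observation that noise need only be small when tested against possible gradients. Their lower bound places groups of clients on disjoint coordinate blocks, as does our Theorem 4(b). A general set has no such blocks.

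For mean estimation over a general set, Nikolov, Talwar and Zhang [14] combine subspace decompositions with projection, losing factors polynomial in $\log|G|$. Błasiok, Bun, Nikolov and Steinke [15] decompose each input along a chain of nets. Their mechanism is optimal under zCDP at constant error, but their sample bounds differ by about $1/\alpha$ at error $\alpha$. Our layers combine these two decompositions. The coupled iteration for convex losses and the matching lower bound are the new steps. Gaussian mechanisms are also known to be near-optimal among unbiased mean estimators [16].

Ullah et al. [11] and Lowy et al. [12] show that, for the ball, public data give essentially no improvement over the simple baselines. Ganesh et al. [13] construct a nonconvex problem that needs both sources. Knowledge of the geometry, which we assume, can be essential [18].

The lower bound borrows several tools. Lemma 5 adapts the polynomial approximation proof of Pisier's $K$-convexity estimate [19], [20], and is related to the geometric lemma of Milman and Szarek [21]. Sampling from a convex combination is Maurey's method. Conditioning to obtain near-independence follows correlation rounding [22], with dependence measured by dual total correlation as in [23].

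## 8 Conclusions

For convex FL on Euclidean domains with a known symmetric gradient set, sparsification followed by Gaussian perturbation is minimax optimal under zCDP, up to dimension-free polylogarithmic factors. A trusted server gains no more than these factors, and (1) also gives the value of public data. Our results do not cover nonconvex losses, unknown gradient sets, optimality on each individual domain, or approximate DP for sets that are not solid. Reducing the $\lceil N^2\rceil$ rounds and computing good sparsifiers efficiently are left open.

## References

[1] R. Hu, Y. Guo, Y. Gong. Federated learning with sparsified model perturbation: Improving accuracy under client-level differential privacy. arXiv:2202.07178.

[2] H. B. McMahan, D. Ramage, K. Talwar, L. Zhang. Learning differentially private recurrent language models. ICLR 2018.

[3] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS 2017.

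[4] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS 2014.

[5] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.

[6] B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881.

[7] Y. Zhou, Z. S. Wu, A. Banerjee. Bypassing the ambient dimension: Private SGD with gradient subspace identification. ICLR 2021.

[8] P. Kairouz, M. Ribero, K. Rush, A. Thakurta. (Nearly) dimension independent private ERM with AdaGrad rates via publicly estimated subspaces. COLT 2021.

[9] X. Li et al. When does differentially private learning not suffer in high dimensions? NeurIPS 2022.

[10] K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case. arXiv:1411.5417.

[11] E. Ullah, M. Menart, R. Bassily, C. Guzmán, R. Arora. Public-data assisted private stochastic optimization: Power and limitations. arXiv:2403.03856.

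[12] A. Lowy, Z. Li, T. Huang, M. Razaviyayn. Optimal differentially private model training with public data. arXiv:2306.15056.

[13] A. Ganesh et al. Why is public pretraining necessary for private model training? arXiv:2302.09483.

[14] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC 2013.

[15] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. arXiv:1811.03763.

[16] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

[17] H. Zhang, F. Xie. When do fewer coordinates suffice in DP-SGD? arXiv:2606.04375.

[18] R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.

[19] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge, 1989.

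[20] J. Bourgain, V. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. Invent. Math., 1987.

[21] V. Milman, S. Szarek. A geometric lemma and duality of entropy numbers. GAFA Seminar Notes, 2000.

[22] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[23] T. Austin. Multi-variate correlation and mixtures of product measures. Kybernetika, 2020.

[24] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.

[25] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## Appendix A: Proof of Theorem 2

### A.1 Construction of the Layers

Let $J=\lceil\log_2K\rceil+1$. For $p=0,\dots,J$, put

$$k_p=2^{p-J}K,\qquad b_p=k_p^2/N^2,\qquad \tau_p=2\mathcal EN/\sqrt{k_p}>\phi_{k_p}.$$

Choose a $(k_p,b_p)$-sparsifier $(V_p,\mathcal C_p)$ with error at most $\tau_p$, and call its map $a_p$. If $|\mathcal C_p|=1$, symmetry of $G$ lets us take $\mathcal C_p=\{0\}$. Since $1/4<k_0\le1/2$, we have $a_0=0$.

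Set $\psi_0(x)=x-a_J(x)$. Then $r_0\le\tau_J=2\mathcal E\sqrt{m+1}$.

For $p\ge1$, split $a_p-a_{p-1}$ into its projections onto $U=V_p+V_{p-1}$ and onto $U^\perp$. These are a mask layer and a code layer. Both have norm at most

$$\tau_p+\tau_{p-1}\le r:=6\mathcal EN/\sqrt{k_p}\le10\mathcal EN.$$

The mask layer satisfies $r\sqrt{\dim U}\le r\sqrt{2k_p}\le10\mathcal EN$.

The code layer vanishes if $b_p<\log2$. Otherwise its values and their negatives number at most $2e^{2b_p}\le e^{3b_p}$. By Lemma 2(a),

$$r\,\mathbb E\|z\|_{(j)}\le r^2\sqrt{6b_p}=36\sqrt6\,\mathcal E^2N\le(10\mathcal E)^2N.$$

This gives $Q=2J$ and cost $10\mathcal E$.

### A.2 Detailed Proof

Let $\theta^*$ minimize $f$. Let $\chi^t$ indicate that a public loss remains unused at the start of round $t$. Define

$$\mu_j^t=\frac1n\sum_i\psi_j(\nabla f_i(\theta^t))\quad(j\ge1),\qquad \mu_0^t=\frac{\chi^t}n\sum_i\psi_0(\nabla f_i(\theta^t)).$$

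The noise $\xi_j^t=y_j^t-\mu_j^t$ has mean zero given the past. Put $h_j^t=\mu_j^t+\omega_j^t$. Since $\Omega$ is $r_j$-Lipschitz in $w_j$, we have $\|h_j^t\|^2\le4r_j^2\le4\Gamma^2T$.

The vector $h^t$ is a subgradient at $w^t$ of

$$F_t(w)=\sum_j\langle\mu_j^t,w_j\rangle+\Omega(w).$$

Write $\mu^t=\sum_j\mu_j^t$. Because $|\langle\mu_j^t,v\rangle|\le\|v\|_{(j)}$, every $u=(u_0,\dots,u_Q)$ satisfies

$$F_t(w^t)\ge\langle\mu^t,\theta^t\rangle,\qquad F_t(u)\le\langle\mu^t,\theta^*\rangle+2\sum_j\|u_j-\theta^*\|_{(j)}.$$

Hence, for any comparison points $u^t$,

$$\langle\mu^t,\theta^t-\theta^*\rangle\le\sum_{j=0}^Q\Big[\langle h_j^t,w_j^t-u_j^t\rangle+2\|u_j^t-\theta^*\|_{(j)}\Big].\tag{3}$$

We bound the expected time average of each bracket.

*Mask layers and layer 0.* Take $u_j^t=\theta^*$. A mask layer has $\mathbb E\|\xi_j^t\|^2=\sigma_j^2\dim U_j\le2Q\Gamma^2T$. Layer 0 has $\mathbb E\|\xi_0^t\|^2\le r_0^2/\pi\le4\Gamma^2T$. In both cases $\mathbb E\|h_j^t+\xi_j^t\|^2\le4Q\Gamma^2T$. Expanding $\|w_j^{t+1}-\theta^*\|^2$ and telescoping bounds the average by

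$$\frac1{2\eta T}+2\eta Q\Gamma^2T=2\sqrt Q\,\Gamma.$$

*Code layers.* Take $u_j^t=\theta^*-\eta\sum_{s<t}\xi_j^s$. The noise then cancels:

$$w_j^{t+1}-u_j^{t+1}=w_j^t-u_j^t-\eta h_j^t.$$

Moreover, $u_j^t-\theta^*$ has the law of $\eta\sqrt t\,\sigma_jz$. The average is therefore at most

$$\frac1{2\eta T}+2\eta\Gamma^2T+2\eta\sqrt T\sigma_j\mathbb E\|z\|_{(j)}\le\Big(\sqrt Q+\frac1{\sqrt Q}+\sqrt2\Big)\Gamma\le\frac52\sqrt Q\,\Gamma.$$

*Exhaustion of the public data.* By convexity,

$$f(\theta^t)-f(\theta^*)\le\langle\mu^t,\theta^t-\theta^*\rangle+2r_0(1-\chi^t).$$

The event $\chi^t=0$ requires at least $m$ heads. Markov's inequality gives

$$\Pr[\chi^t=0]\le2^{-m}(1+\pi)^T\le2(0.65)^{m+1}.$$

The last term thus has expectation at most $4\Gamma\sqrt{m+1}\,(0.65)^{m+1}\le2.6\Gamma$.

Summing these bounds and applying Jensen's inequality gives excess risk at most $(\frac52Q^{3/2}+2\sqrt Q+2.6)\Gamma\le5Q^{3/2}\Gamma$. ∎

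## Appendix B: Proof of Theorem 3

### B.1 Notations

Choose $k_*\in(0,K]$ such that $\tau:=\phi_{k_*}$ satisfies

$$\tau\sqrt{k_*}/N\ge\mathcal E/2.\tag{4}$$

Put $b_*=k_*^2/N^2$ and $q=\lceil C_0\log^2(2K)\rceil$. Here $C_0$ is the constant of Lemma 6 in Appendix E, large enough that $q\ge8$. We prove $\mathrm{Risk}\ge c\,\mathcal E/q^{9/2}$. Clients not mentioned in a construction have zero loss.

### B.2 The Case $k_*<\sqrt2q^2N$

Set

$$\ell=\max\{1,\lfloor\min(k_*,N/3)\rfloor\},\qquad g=\lfloor\rho^{-1/2}\rfloor,\qquad a=\lfloor n/(3\ell)\rfloor.$$

Then $k_*/(9q^2)\le\ell\le K$, $a\ge n/(6\ell)$, and $\ell(2a+g)\le n$.

Every subspace of dimension at most $k_*$ is at distance at least $\tau$ from some point of $G$. Choose $x_1,\dots,x_\ell\in G$ spanning a parallelepiped of maximum volume. By maximality, each $x_i$ is at distance at least $\tau$ from the span of the others. The dual basis $x_i^*$ in their span therefore has $\|x_i^*\|\le1/\tau$.

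Let $\gamma^2=e^{-7}/4$ and

$$\Theta=\{\theta\in B:\ |\langle x_i,\theta\rangle|\le\gamma\tau/\sqrt\ell\ \text{ for all }i\}.$$

Draw independent uniform signs $\zeta_i$. For each $i$, give $a$ clients the loss $\langle x_i,\theta\rangle$, another $a$ clients its negative, and $g$ clients the loss $-\zeta_i\langle x_i,\theta\rangle$. Thus $f(\theta)=-\frac gn\sum_i\zeta_i\langle x_i,\theta\rangle$.

Flipping one sign changes the law of the public input by KL divergence at most

$$m\,\frac gn\log\Big(1+\frac ga\Big)\le\frac{6m\ell}{N^2}\le6.$$

Given the public input, it changes the output by at most $\rho g^2\le1$. The total is at most 7. By the Bretagnolle–Huber inequality, the two outputs are within total variation distance $1-e^{-7}/2=1-2\gamma^2$. Hence

$$\mathbb E\sum_i\zeta_i\langle x_i,\hat\theta\rangle\le(1-2\gamma^2)\gamma\tau\sqrt\ell.$$

The point $\gamma\tau\ell^{-1/2}\sum_i\zeta_ix_i^*$ has mean squared norm at most $\gamma^2$. It lies in $\Theta$ with probability at least $1-\gamma^2$, and it gives the sum the value $\gamma\tau\sqrt\ell$. Since also $0\in\Theta$ and $g/n\ge1/(2N)$, the expected excess risk is at least

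$$\frac gn\gamma^3\tau\sqrt\ell\ge\frac{\gamma^3\mathcal E}{12q}.$$

### B.3 The Case $k_*\ge\sqrt2q^2N$

Set $k=k_*/2$ and $b=b_*/(2q^2)$. Then

$$b\ge q^2,\qquad \ell:=\lfloor k/(bq^2)\rfloor=\lfloor N^2/k_*\rfloor\ge1.$$

*Removing the coarser levels.* By (1) and (4), $\phi_k\le2\sqrt2\,\tau<3\tau$. Take a $(k,b_*/4)$-sparsifier $(V_0,\mathcal C_0)$ with error at most $3\tau$. Discard unused codewords and replace each remaining one by a point of $G$ assigned to it. Then $\mathcal C_0\subseteq G$ and the error is at most $6\tau$. Define

$$S=B\cap\Big\{\frac{P_{V_0^\perp}(x+x')}{6\tau}:\ x,x'\in G\Big\}.$$

This set is symmetric, and $G\subseteq V_0+\mathcal C_0+6\tau S$. If a $(k,b)$-sparsifier covered $S$ with error $1/7$, combining it with $(V_0,\mathcal C_0)$ would give $\phi_{k_*}\le6\tau/7$, a contradiction. So Lemma 6 applies and supplies $S_0\subseteq S$.

*The instances.* For each $s\in S_0$, fix $x(s),x'(s)\in G$ representing it. Let $\Theta=B\cap V_0^\perp$ and

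$$g=\Big\lfloor\sqrt{\frac b{8q\rho}}\Big\rfloor=\Big\lfloor\frac{nk_*}{4q^{3/2}N^2}\Big\rfloor\ge1.$$

Given $(s_1,\dots,s_\ell)\in S_0^\ell$, group $i$ has $g$ clients with loss $-\langle x(s_i),\theta\rangle$ and $g$ clients with loss $-\langle x'(s_i),\theta\rangle$. This uses $2g\ell\le n$ clients. Writing $\bar s$ for the average of the $s_i$, on $\Theta$ we have

$$f(\theta)-\min_\Theta f=\frac{6\tau g\ell}n\big(\|\bar s\|-\langle\bar s,\theta\rangle\big).\tag{5}$$

Let $\mathcal M$ build this instance, draw the public losses, and run the given private algorithm.

*The information bound.* Let the input to $\mathcal M$ be random, and fix all entries except $s_i$. Reveal the client indices used to draw the public losses. These are independent of the input, so conditioning on them cannot decrease the mutual information between $s_i$ and the output.

If the indices miss group $i$, the public input does not depend on $s_i$. Lemma 1 then bounds all pairwise KL divergences, and hence the information, by $4\rho g^2\le b/(2q)$.

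The indices hit group $i$ with probability at most $2gm/n\le1/(2q^{3/2})$. In that event the information is at most $\log|S_0|\le2b$. The total is at most $b/(2q)+b/q^{3/2}\le b/q$, which is condition (7) of Lemma 6.

Finally, $g\ge nk_*/(8q^{3/2}N^2)$ and $\ell\ge N^2/(2k_*)$. By Lemma 6 and (5), some instance has expected excess risk at least

$$\frac{6\tau g\ell}{n}\cdot\frac1{2q^3\sqrt\ell}\ge\frac{\tau\sqrt{k_*}}{4q^{9/2}N}\ge\frac{\mathcal E}{8q^{9/2}}.\qquad∎$$

## Appendix C: Proof of Theorem 4

**(a)** Let $(V,\mathcal C)$ be a $(k,b)$-sparsifier with error $\tau$. The set $I=\{i:(P_V)_{ii}>1/16\}$ has at most $16k$ elements.

Suppose $x\in G$ has $s$ entries outside $I$ of magnitude at least $a>0$. Let $\zeta$ be a uniform sign vector on those coordinates. Then $a\zeta\in G$ and $\mathbb E\|P_V\zeta\|\le\sqrt s/4$, so

$$\mathbb E\,\mathrm{dist}(a\zeta,P_{V^\perp}\mathcal C)\le\tau+a\sqrt s/4.$$

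Projecting the points of $P_{V^\perp}\mathcal C$ onto $a\sqrt sB$ does not increase this distance. Take inner products with $\zeta/\sqrt s$ and use the maximal inequality of Lemma 2(a), which also holds for signs. This shows that the expected distance is at least $a(\sqrt s-\sqrt{2b})$.

Thus $a\le2\tau/\sqrt s$ whenever $s\ge32b$. Keeping $I$ and the $\lfloor32b\rfloor$ largest other entries therefore leaves an error of at most $2\tau\sqrt{\log(ed)}$.

Use these maps as $a_1,\dots,a_J$ in Appendix A.1, with $U$ spanned by the coordinates in $I_p\cup I_{p-1}$. The layer norms grow by a factor $O(\sqrt{\log(ed)})$, and $\dim U\le32k_p$. Each code layer has at most $64b_p$ nonzero entries, so

$$\mathbb E\|z\|_{(j)}\le8r_j\sqrt{b_p}\,\mathbb E\|z\|_\infty=O\big(r_j\sqrt{b_p\log(ed)}\big).$$

The cost is $O(\mathcal E\log^{3/4}(ed))$.

**(b)** Take $k_*,b_*,\tau$ from Appendix B.1. Put

$$\Lambda=\log(13dN),\qquad \tau'=\frac{\tau}{2\sqrt\Lambda},\qquad k'=\frac{k_*}{2\sqrt\Lambda},\qquad s=\lfloor b_*/\Lambda\rfloor.$$

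The radius of $G$ is $\phi_{1/2}\le\sqrt2N\mathcal E\le3N\tau$. The $s$-sparse vectors within this radius have a $(\tau/2)$-net of size at most $e^{s\Lambda}\le e^{b_*}$.

Let $|I|\le k_*$. By the definition of $\tau$, some $x\in G$ still has norm at least $\tau/2$ after deleting $I$ and its $s$ largest other entries. For some $s'>s$, its $s'$-th largest entry outside $I$ then has magnitude at least $\tau'/\sqrt{s'}$. By solidity, $G$ contains the cube $\{\pm\tau'/\sqrt{s'}\}^F$ on a set $F$ of $s'$ coordinates outside $I$.

Repeat this to obtain disjoint blocks of sizes $s_1,s_2,\dots>b_*/\Lambda$. Stop when their total size $D$ first exceeds $k'$.

If the last block alone is larger than $k'$, give it all clients and use its unit ball as the domain. Lemma 3 gives risk at least $c\tau'\sqrt{k'}/N$.

Otherwise $D\le2k'\le N\sqrt{s_a}$ for every block $a$. Give that block $\lfloor\sqrt{s_a}/\epsilon\rfloor\le ns_a/D$ clients. Let $\Theta$ be the product of the balls of radius $\sqrt{s_a/D}$ on the blocks.

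There are finitely many datasets on each block, and mixtures of DP algorithms are DP. The minimax theorem thus turns Lemma 3 into a hard prior for each block. Draw the blocks independently from these priors. Each block of the output is a DP algorithm for its own problem, and excess risks add. The total is at least

$$\frac{c\tau'}n\sum_a\sqrt{\frac{s_a}D}\,\frac{\sqrt{s_a}}\epsilon=\frac{c\tau'\sqrt D}N.$$

In both cases, (4) gives the claim. ∎

## Appendix D: Proof of Theorem 5

Let $\tau=N^{-1/4}$ and draw $\zeta$ uniformly from $\{\pm1\}^d$. Give every client the loss $-\tau\langle\zeta,\theta\rangle/\sqrt d$. By the chain rule, flipping $\zeta_i$ changes the transcript by KL divergence

$$\frac{2\tau^2}d\sum_t\mathbb E\|A_te_i\|^2\le\frac{\tau^2N^2}d\le1.$$

Pinsker's inequality gives $\Pr[\zeta_i\hat\theta_i\le0]\ge(1-2^{-1/2})/2$. The excess risk is at least $\frac\tau2\|\hat\theta-\zeta/\sqrt d\|^2$, so its expectation is at least $\tau/14$.

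For the bound on $\mathcal E$, we always have $\phi_k\le1$. The codebook $\{0,\pm e_i\}$ gives $\phi_k\le\tau$ once $k\ge N\sqrt{\log(2d+1)}$. Also $\phi_k=0$ for $k\ge d$. Substitute these three bounds in (1). ∎

## Appendix E: Intermediate Results

Call a symmetric set $S\subseteq B$ *$(k,b)$-incompressible* if $S\not\subseteq V+\mathcal C+\frac17B$ for every $(k,b)$-sparsifier. Throughout this appendix, $k,b\ge1$ in the lemmas.

**Lemma 4 (Small Witness).** Every $(k,b)$-incompressible set has a symmetric subset $S_0$ with $|S_0|\le C_1ke^b$ such that

$$\mathbb E\max_{x\in S_0}\langle(I-A)z,x\rangle\ge c_1\sqrt b\qquad\text{whenever }\|A\|_F^2\le k/4.$$

*Proof.* Fix such a matrix $A$. It has at most $k$ singular values above $1/2$. By the min–max principle, $I-A^\top$ has at most $k$ singular values below $1/2$. Let $V$ be spanned by the corresponding right singular vectors. Then

$$\|(I-A^\top)u\|\ge\tfrac12\,\mathrm{dist}(u,V)\quad\text{for all }u.$$

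By incompressibility, we can greedily choose a set $S_A\subseteq S$ of $\lfloor e^b\rfloor+1$ points that are pairwise more than $1/7$ apart modulo $V$. Define

$$F_A(A')=\mathbb E\max_{x\in S_A}\langle(I-A')z,x\rangle.$$

Lemma 2(b) gives $F_A(A)\ge2c_1\sqrt b$. The function $F_A$ is convex, and by Lemma 2(a) it is $2\sqrt b$-Lipschitz in Frobenius norm.

Run projected online subgradient descent on the ball $\|A\|_F\le\sqrt k/2$. Start at $A_1=0$, and use the loss $F_{A_i}$ at step $i$. After $R=\lceil k/c_1^2\rceil$ steps, the standard regret bound [25] gives, for every $A$ in the ball,

$$\frac1R\sum_iF_{A_i}(A)\ge\frac1R\sum_iF_{A_i}(A_i)-\sqrt{bk/R}\ge c_1\sqrt b.$$

Take $S_0=\bigcup_i(S_{A_i}\cup-S_{A_i})$. ∎

**Lemma 5 (A Short Mean Correlated with a Gaussian).** Let $S_0$ be as in Lemma 4, and suppose $\log|S_0|\le2b$. There is a continuous map $y:\mathbb R^d\to\mathrm{conv}\,S_0$ with

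$$\mathbb E\|y(z)\|^2\le\frac{16b}k,\qquad \mathbb E\langle z,y(z)\rangle\ge\frac{c_2\sqrt b}{\log(2k)}.$$

*Proof.* Write $\|u\|_*=\max_{x\in S_0}\langle u,x\rangle$. This is a seminorm, and $\mathbb E\|z\|_*\le2\sqrt b$.

Let $\lambda=k/(8\sqrt b)$. Let $y(z)$ be the Euclidean projection of $z/\lambda$ onto $\mathrm{conv}\,S_0$, and put $v=\lambda y$. The optimality condition for the projection gives

$$\|z-v\|_*+\lambda\|y\|^2=\langle z,y\rangle\le\|z\|_*.\tag{6}$$

Hence $\mathbb E\|y\|^2\le16b/k$ and $\mathbb E\|v\|^2\le k/4$.

The map $v$ is odd, so its expansion into Hermite degrees is $v=\sum_{i\ge1}v_i$. Its linear part is $v_1(z)=Az$, where $\|A\|_F^2\le k/4$. Let $x(z)\in S_0$ attain $\|(I-A)z\|_*$.

For $|s|\le1$, put $z_s=sz+\sqrt{1-s^2}\,z'$, with $z'$ an independent copy of $z$. Since $\mathbb E[v_i(z_s)\mid z]=s^iv_i(z)$,

$$p(s):=\mathbb E\langle x(z),z_s-v(z_s)\rangle=\sum_{i\ge1}p_is^i.$$

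Lemma 4 gives $p_1=\mathbb E\|(I-A)z\|_*\ge c_1\sqrt b$. Cauchy–Schwarz gives $|p_i|\le\sqrt k/2$ for $i\ge2$. Since $z_s$ is standard Gaussian, (6) gives $|p(s)|\le\mathbb E\langle z,y(z)\rangle$.

Truncating $p$ at degree $D$ changes it by at most $2^{-D}\sqrt k/2$ on $[-\frac12,\frac12]$. By Bernstein's inequality, the derivative at 0 of a polynomial of degree $D$ is at most $2D$ times its maximum modulus on this interval. Therefore

$$c_1\sqrt b\le2D\,\mathbb E\langle z,y(z)\rangle+D2^{-D}\sqrt k.$$

Choose $D=O(\log(2k))$ so that the last term is at most $c_1/2$. ∎

**Lemma 6 (Information Needed to Optimize a Sum).** There is a constant $C_0$ with the following property. Let $S$ be $(k,b)$-incompressible. Suppose $q\ge C_0\log^2(2k)$ is an integer, $b\ge q^2$, and $\ell=\lfloor k/(bq^2)\rfloor\ge1$.

Then some $S_0\subseteq S$ with $\log|S_0|\le2b$ satisfies the following. Let $\mathcal M:S_0^\ell\to B$ be a randomized map such that

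$$I(X_i;\mathcal M(X)\mid X_{-i})\le b/q\quad\text{for every random }X\in S_0^\ell\text{ and every }i.\tag{7}$$

Then some input $x$, with average $\bar x$, has

$$\mathbb E\big[\|\bar x\|-\langle\bar x,\mathcal M(x)\rangle\big]\ge\frac1{2q^3\sqrt\ell}.$$

*Proof.* Take $C_0$ large enough that

$$q\ge\max\{8,\ \log(C_1k),\ \log(k+2)\},\qquad \sqrt q>41\log(2k)/c_2.$$

Lemmas 4 and 5 then supply $S_0$ and $y$. Put $M=q^2\ell$, so that $k/(2b)\le M\le k/b$.

Suppose that every input has expected deficiency at most $\sqrt\ell\,b/(qk)$. This quantity is at least $1/(2q^3\sqrt\ell)$, so it suffices to derive a contradiction.

*Step 1: nearly independent inputs.* Given $z$, draw $Z_1,Z_2,\dots$ independently from one distribution on $S_0$ with mean $y(z)$. By exchangeability,

$$H_u:=H(Z_{u+1}\mid Z_1,\dots,Z_u)$$

is nonincreasing in $u$, and it lies in $[0,2b]$. Hence some $u\in\{0,\ell,\dots,(q-1)\ell\}$ has $H_u-H_{u+\ell}\le2b/q$. Let $W=(Z_1,\dots,Z_u)$. Then $H(W)\le2bq\ell\le2k/q$.

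Split the next $M$ samples into $q^2$ blocks of length $\ell$, and run $\mathcal M$ independently on each. For a block $X$ with output $\theta$, the chain rule and (7) give

$$
\begin{aligned}
I(X;\theta\mid W)&\le H(X\mid W)-\sum_iH(X_i\mid X_{-i},\theta,W)\\
&=H(X\mid W)-\sum_iH(X_i\mid X_{-i},W)+\sum_iI(X_i;\theta\mid X_{-i},W)\\
&\le\ell(H_u-H_{u+\ell})+\ell b/q\ \le\ 3\ell b/q.
\end{aligned}
$$

*Step 2: estimating each block average.* Conditional independence gives $\mathbb E\|\bar X\|^2\le16b/k+1/\ell\le2/\ell$. Since $\|\theta\|\le1$,

$$\big\|\bar X-\|\bar X\|\theta\big\|^2\le2\|\bar X\|\big(\|\bar X\|-\langle\bar X,\theta\rangle\big).$$

Conditioning on $X$ and using the supposed bound, the right side has expectation at most $3b/(qk)$.

Round $\|\bar X\|$ down to a multiple $\nu$ of $1/\lceil k\rceil$. Among all averages of $\ell$ points of $S_0$, let $Y$ be one nearest to $\nu\theta$. Then $\|\bar X-Y\|\le2\|\bar X-\nu\theta\|$, so

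$$\mathbb E\|\bar X-Y\|^2\le8\Big(\frac{3b}{qk}+\frac1{k^2}\Big)\le\frac{32b}{qk}.\tag{8}$$

Also $H(\nu)\le\log(k+2)\le b/q$. By Step 1 and data processing, $I(z;Y\mid W)\le4\ell b/q$.

*Step 3: combining the blocks.* Let $\hat X$ and $\hat Y$ be the averages of $\bar X$ and $Y$ over all blocks. The blocks and their outputs are independent given $(z,W)$. Hence

$$I(z;\hat Y)\le H(W)+q^2\cdot\frac{4\ell b}q\le\frac{6k}q.$$

We have $\mathbb E\|\hat X\|^2\le16b/k+1/M\le18b/k$. By convexity, (8) also bounds $\mathbb E\|\hat X-\hat Y\|^2$. Thus $\mathbb E\|\hat Y\|^2\le52b/k$.

The difference $\hat X-\hat Y$ takes at most $|S_0|^{2M}\le e^{4k}$ values, so its mutual information with $z$ is at most $4k$. Applying Lemma 2(a) twice gives

$$
\mathbb E\langle z,y(z)\rangle=\mathbb E\langle z,\hat Y\rangle+\mathbb E\langle z,\hat X-\hat Y\rangle\le\sqrt{\frac{624b}q}+\sqrt{\frac{256b}q}\le41\sqrt{\frac bq}.
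$$

By the choice of $C_0$, this contradicts Lemma 5. ∎

**Verification of Table 1.** Take $s=d$ for the ball, and $s=rp$, $d=p^2$ for matrices. In the first three rows, standard volume estimates give a $(1/N)$-net of logarithmic size $O(s\log(dN))$. For matrices, cover the factors of the singular value decomposition. Thus $\phi_k\le1/N$ once $k\ge CN\sqrt{s\log(dN)}$. Together with $\phi_k\le1$, and $\phi_k=0$ for $k\ge d$, this proves the upper bounds.

Each of these three sets contains the unit balls of at least $d/(2s)$ mutually orthogonal $s$-dimensional subspaces. If $\dim V\le d/16$, one such subspace $F$ has $\mathrm{tr}(P_FP_V)\le s/8$. Then $P_{V^\perp}G$ contains a ball of dimension at least $s/2$ and radius $\sqrt3/2$. Comparing volumes gives $\phi_k\ge1/10$ for $k\le\min\{d/16,N\sqrt s\}$, which proves the lower bounds.

For the ellipsoid, keeping the first $\lfloor k\rfloor$ axes gives $\phi_k\le k^{-a}$. If $\dim V\le K$, then $G\cap V^\perp$ contains a ball of dimension at least $K$ and radius $(4K)^{-a}$. Since $K^2/N^2\le K$, comparing volumes gives $\phi_K\ge(4K)^{-a}/e$. Hence $\mathcal E$ is within constant factors of $K^{1/2-a}/N=N^{-2a}(m+1)^{a-1/2}$. ∎
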